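# The Minimax Order of Empirical Bayes Selection for Negative Binomial Populations with Independent or Dependent Success Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider empirical Bayes selection of the highest success probability among $k$ negative binomial populations under linear loss, on the basis of $n$ past observation vectors. The number $k$ and the negative binomial index are fixed. Liang (1989) proved asymptotic optimality, without a rate, for each prior with independent components. We remove the independence assumption and determine the exact order of the minimax regret. Over all joint priors, this order is $(\log\log n/n)^{1/2}$ for $k=2$ and $((\log n)^{k-2}/n)^{1/2}$ for $k\ge3$. Over all priors with independent components it is $n^{-1/2}$. One rule attains both orders.

## 1. INTRODUCTION

Suppose that the same $k$ treatments are compared at one clinic after another, and that each clinic wants the treatment most likely to succeed with its own patients. The success probabilities vary between clinics. Since the treatments at a clinic share its patients and staff, there is little reason to expect them to vary independently. If their joint distribution is regarded as an unknown prior, the records of earlier clinics can guide the present choice, as in the empirical Bayes theory of Robbins (1956, 1964).

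Empirical Bayes selection goes back to Deely (1965), and Van Ryzin and Susarla (1977) gave general tools for rates in multiple decision problems. Exponential rates for a fixed prior were obtained by Liang (1988) for discrete two-action problems and by Balakrishnan and Ma (1997) for hypergeometric selection. The work closest to ours is Liang (1989). He constructed a monotone rule for the best negative binomial population, and his Theorem 4.1 shows that its regret tends to zero for each product prior.

For normal observations, Coey and Hung (2022) bounded selection regret through the error in estimating the prior, and Chen (2022) bounded it through the regret in estimating the means. For squared error loss, Polyanskiy and Wu (2021) found the minimax order in the univariate Poisson model with light-tailed priors. Jana, Polyanskiy, Teh and Wu (2023) gave upper bounds for dependent Poisson means under similar tail conditions. None of these results gives the minimax order for the present problem.

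In this paper we find that order, with no condition on the dependence, support or tails of the prior. A new rule is needed, because under dependence every monotone rule can fail to be asymptotically optimal. Section 2 describes the model, and Section 3 constructs the rule. Section 4 proves matching upper and lower bounds.

## 2. FORMULATION OF THE EMPIRICAL BAYES PROBLEM

Fix integers $k\ge2$ and $r\ge1$. Throughout, $c$ and $C$ are positive constants that depend only on $k$ and $r$ and may change from line to line. Let $\mathcal X=\{0,1,\dots\}^k$, let $|x|=\sum x_i$, and let $e_i$ be the $i$th unit vector.

Population $i$ has success probability $p_i=1-q_i\in(0,1)$, and $X_i$ counts its successes before the $r$th failure. Given $p=(p_1,\dots,p_k)$, the counts are independent, with joint probability function
$$f(x\mid p)=a(x)p^xq^r. \tag{2.1}$$
Here $p^x=\prod p_i^{x_i}$, $q^r=\prod q_i^r$, $a(x)=\prod a(x_i)$ and $a(t)=\binom{t+r-1}{r-1}$. For integers $b\ge1$ we have
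$$\frac{(t+1)^{r-1}}{(r-1)!}\le a(t)\le(t+1)^{r-1},\qquad \sum_{t\ge0}a(t)p_i^{t/b}q_i^r=\Big(\frac{1-p_i}{1-p_i^{1/b}}\Big)^r\le b^r. \tag{2.2}$$

Let $\mathcal G$ be the class of all priors on $(0,1)^k$, and let $\mathcal G_0$ be the subclass of product priors. For $G\in\mathcal G$ and real vectors $y\ge0$, put
$$h(y)=\int p^yq^r\,dG(p).$$
The marginal probability function is $f(x)=a(x)h(x)$, and $E[p_i\mid x]=h(x+e_i)/h(x)$.

Selecting population $i$ incurs the loss $\max_lp_l-p_i$. A rule $d$ selects $i$ with probability $d_i(x)$. Its Bayes risk is $E\max_lp_l-U(d)$, where
$$U(d)=\sum_xa(x)\sum_id_i(x)h(x+e_i).$$
Define
$$H(x)=\max_ih(x+e_i),\qquad D_{ij}(x)=h(x+e_i)-h(x+e_j).$$
Then $H(x)\le h(x)\le1$. A Bayes rule $d_G$ selects the smallest index $i(x)$ attaining $H(x)$.

An empirical Bayes rule $d_n$ also uses past vectors $X^{(1)},\dots,X^{(n)}$. These and the present vector $X$ are independent, each with law $f$. The regret of $d_n$ is its overall risk minus the minimum Bayes risk:
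$$R(G,d_n)=U(d_G)-EU(d_n)=\sum_xa(x)\sum_jD_{i(x)j}(x)\,Ed_{jn}(x). \tag{2.3}$$

**Definition 2.1.** The minimax regret over a class $\mathcal H$ of priors is $R_n(\mathcal H)=\inf_{d_n}\sup_{G\in\mathcal H}R(G,d_n)$.

## 3. THE PROPOSED SELECTION RULE

We first examine which properties of the Bayes rule survive dependence.

**Definition 3.1.** A rule is monotone if each $d_i(x)$ is nondecreasing in $x_i$ and nonincreasing in the other coordinates.

For a product prior, $E[p_i\mid x]$ depends only on $x_i$, and it is nondecreasing by the Cauchy–Schwarz inequality. So $d_G$ is monotone.

In contrast, let $k=2$ and let $G$ put mass $1/2$ at each of $(0.2,0.1)$ and $(0.8,0.9)$. Then
$$D_{12}(t,0)=0.05\,[(0.72)^r(0.2)^t-(0.02)^r(0.8)^t],$$
which is positive at $t=0$ and negative for large $t$. By (2.3), the regrets of all monotone rules, including that of Liang (1989), are bounded away from zero for this prior.

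What does hold for every prior is that $h$ is convex, being a mixture of exponential functions. We use this by comparing averages of $h$ over blocks of several lengths in the direction $e_j-e_i$. Combining scales in this way is in the spirit of Dümbgen and Spokoiny (2001).

For $n\ge2$, put
$$J=\lceil(kr+2)\log n\rceil,\qquad \rho(t)=\min\{1,J/(t+1)\}.$$
We define smoothing weights $K_t$ on the integers. For $t<24J$, let $K_t$ be the unit mass at $0$. For $t\ge24J$, let $m=\lfloor t/8\rfloor$, and let $P_0,P_1,\dots$ be the orthonormal polynomials for counting measure on $\{-m,\dots,m\}$. On this set, put
$$Q(v)=\sum_{s=0}^{3J}P_s(0)P_s(v),\qquad K_t(v)=Q(v)(1-v^2/m^2)^J,$$
and let $K_t=0$ elsewhere. These are the local polynomial weights of Savitzky and Golay (1964), multiplied by a taper.

For $x\in\mathcal X$ and $i\ne j$, write
$$y_u=x+e_i+u(e_j-e_i),\qquad 0\le u\le x_i+1.$$
Let $\ell$ run over those numbers $1,2,4,\dots$ that do not exceed $1+x_i/4$. Then $y_u\ge x/2$ coordinatewise for $u<2\ell$. Define
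$$B_\ell=\frac1\ell\sum_{u=0}^{\ell-1}[h(y_u)-h(y_{u+\ell})],\qquad T_{ij}(x)=\sum_\ell B_\ell^+,$$
where $B^\pm=\max(\pm B,0)$.

To estimate these quantities, let $h_n(y)=\#\{s\le n:X^{(s)}=y\}/(na(y))$. Let $\mathcal K_\ell(v)=\prod_lK_{x_l}(v_l)$, with the $j$th factor replaced by the unit mass at $0$ when $\ell\rho(x_j)>1$. Put
$$\hat B_\ell=\frac1\ell\sum_{u=0}^{\ell-1}\sum_v\mathcal K_\ell(v)[h_n(y_u+v)-h_n(y_{u+\ell}+v)],\qquad \hat T_{ij}(x)=\sum_\ell\hat B_\ell^+.$$
Thus $\hat T_{ij}$ measures the evidence that $i$ is better than $j$.

**The rule $d_n^{(1)}$.** If $|x|\le n$, select an index $j$ minimizing $\max_{i\ne j}\hat T_{ij}(x)$. If $|x|>n$, select a population with the largest count.

To take advantage of independence when it holds, put
$$Z_d(x)=\sum_{i:\,x_i\ge1}\frac{x_i}{x_i+r-1}\,d_i(x-e_i).$$
Since $a(t-1)/a(t)=t/(t+r-1)$, every fixed rule $d$ satisfies
$$0\le Z_d\le k,\qquad EZ_d(X)=U(d). \tag{3.1}$$

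**The rule $d_n^{(2)}$.** Let $f_{in}$ be the empirical probability function of the $i$th coordinate. Choose a monotone rule maximizing $U_n(d)=\sum_xZ_d(x)\prod_if_{in}(x_i)$. A maximizer exists because the monotone rules form a compact set under pointwise convergence.

**The proposed rule $\tilde d_n$.** Construct both rules from the first $\lceil n/2\rceil$ past vectors. Use the one for which $Z_d$ has the larger average over the remaining past vectors.

**Remark 3.1.** Optimizing an unbiased risk estimate over monotone functions is the method used for estimation by Jana et al. (2023). For the use of products of empirical marginals, see Cai and Daskalakis (2017) and Guo, Huang, Tang and Zhang (2019). The rule $d_n^{(2)}$ combines these ideas. The main work below concerns $d_n^{(1)}$ and the lower bound over $\mathcal G$.

## 4. ASYMPTOTIC OPTIMALITY AND ITS EXACT ORDER

Let
$$\varepsilon_n=\begin{cases}(\log\log n/n)^{1/2},&k=2,\\[2pt] \big((\log n)^{k-2}/n\big)^{1/2},&k\ge3.\end{cases}$$

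**Theorem 4.1.** *Fix $k\ge2$ and $r\ge1$. There are positive constants $c$ and $C$, depending only on $k$ and $r$, such that for all $n\ge16$:*

*(a)* $\quad c\,\varepsilon_n\le R_n(\mathcal G)\le\sup_{G\in\mathcal G}R(G,\tilde d_n)\le C\varepsilon_n$;

*(b)* $\quad c\,n^{-1/2}\le R_n(\mathcal G_0)\le\sup_{G\in\mathcal G_0}R(G,\tilde d_n)\le Cn^{-1/2}$.

*The upper bound in (b) also holds for the monotone rule $d_n^{(2)}$.*

Both forms of $\varepsilon_n$ come from the sum $W(M)=\sum_{m=1}^Mm^{k-3}$. When $M$ is of order $\log n$, $(W(M)/n)^{1/2}$ is of order $\varepsilon_n$.

We prove five lemmas before the theorem. The first four serve the upper bound, and the last serves the lower bound.

**Lemma 4.1.** *For an integer $t\ge0$ and scalars $y\ge t/2$ and $0<p<1$,*
$$\Big|\sum_vK_t(v)p^{y+v}-p^y\Big|\le Ce^{-J},\qquad \sum_vK_t(v)^2p^{y+v}\le C\rho(t)\big(p^y+e^{-\sqrt J}p^{t/4}\big).$$

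**Proof.** For $t<24J$ both claims are immediate, since $\rho(t)\ge1/24$. Let $t\ge24J$, so that $N=2m+1>6J$.

The $P_s$ are the discrete Chebyshev polynomials. They satisfy (Gautschi, 2004)
$$vP_s=\sqrt{\beta_{s+1}}P_{s+1}+\sqrt{\beta_s}P_{s-1},\qquad \beta_s=\frac{N^2-s^2}{4(4-s^{-2})}.$$
Those of odd degree vanish at $0$. Since $\beta_s$ decreases, for $2\le2s\le3J$ we have
$$P_{2s}(0)^2=\frac1N\prod_{l=1}^s\frac{\beta_{2l-1}}{\beta_{2l}}\le\frac{\beta_1}{N\beta_{2s}}\le\frac2N.$$
Hence $\sum Q(v)^2\le8J/N\le C\rho(t)$, and $\sum|K_t(v)|\le\sqrt{8J}$.

Summation against $Q$ evaluates polynomials of degree at most $3J$ at zero. Therefore $K_t$ does the same for degree at most $J$. Write $p=e^{-\lambda}$ and note that $y\ge4m$. The Taylor polynomial of degree $J-1$ of $v\mapsto p^{y+v}$ has error on $[-m,m]$ at most
$$e^{-3\lambda m}(\lambda m)^J/J!\le3^{-J}.$$
Since $\sqrt{8J}\,3^{-J}\le Ce^{-J}$, the first claim follows.

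If $\lambda m\le\sqrt J$, then
$$K_t(v)^2p^{y+v}\le Q(v)^2p^y\exp(\lambda|v|-2Jv^2/m^2)\le e^{1/8}Q(v)^2p^y.$$
If $\lambda m>\sqrt J$, then $p^{y+v}\le p^{m+t/4}\le e^{-\sqrt J}p^{t/4}$. Summing over $v$ gives the second claim. ∎

Define
$$V_{ij}(x)=\sum_{u=0}^{x_i}D_{ij}\big(x+u(e_j-e_i)\big)^+.$$

**Lemma 4.2.** *If $D_{ij}(x)\le0$, then $T_{ij}(x)=0$. In all cases,*
$$D_{ij}(x)^+\le V_{ij}(x)\le\min\{H(x),4T_{ij}(x)\},\qquad \frac1\ell\sum_{u=0}^{2\ell-1}h(y_u)\le4H(x)+3B_\ell^-.$$

**Proof.** By convexity, $\Delta_u=h(y_u)-h(y_{u+1})$ is nonincreasing for $0\le u\le x_i$. Also $\Delta_0=D_{ij}(x)$. Thus $V_{ij}=\sum\Delta_u^+$ lies between $\Delta_0^+$ and $h(y_0)\le H(x)$. Moreover,
$$\ell\Delta_{2\ell-2}\le B_\ell\le\ell\Delta_0.$$
The right inequality gives the first assertion.

Set $\Delta_u^+=0$ for $u>x_i$. The left inequality gives $\sum_{u=2\ell-2}^{4\ell-3}\Delta_u^+\le2B_\ell^+$. As $\ell$ varies, these blocks cover an initial segment of at least $(x_i+1)/2$ indices. That segment carries at least half of $\sum\Delta_u^+$, so $V_{ij}\le4T_{ij}$.

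For $u<\ell$, convexity gives $h(y_u)\le h(y_0)+h(y_{u+\ell})/2$. The average $A=\ell^{-1}\sum_{u<\ell}h(y_u)$ therefore satisfies $A\le H(x)+(A-B_\ell)/2$. Hence $2A-B_\ell\le4H(x)-3B_\ell$, which proves the last assertion. ∎

Put
$$\nu(x)=[1-\log\rho(|x|)]^3\prod_l\rho(x_l),$$
$$\sigma_1^2(x)=\frac{\nu(x)H(x)}{na(x)},\qquad \sigma_2^2(x)=\frac{e^{-\sqrt J}\nu(x)h(x/4)}{na(x)}+n^2e^{-2J}.$$

**Lemma 4.3.** *If $|x|\le n$, $i=i(x)$ and $D_{ij}(x)>0$, then*
$$Ed^{(1)}_{jn}(x)\le C\,\frac{\sigma_1^2(x)+\sigma_2^2(x)}{V_{ij}(x)^2}.$$

**Proof.** First let $(i,j)$ be any pair of distinct indices. For finitely supported coefficients $g$,
$$\operatorname{Var}\sum_yg(y)h_n(y)\le\sum_y\frac{g(y)^2h(y)}{na(y)}. \tag{4.1}$$
Every point $y$ used in $\hat B_\ell$ satisfies $y\ge3x/8$, so $a(y)\ge ca(x)$ by (2.2).

Let $\theta_\ell=\min\{1,1/(\ell\rho(x_j))\}$ and $\kappa=\prod_l\rho(x_l)/(na(x))$. We claim that
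$$\operatorname{Var}\hat B_\ell\le C\theta_\ell\kappa\Big[\frac1\ell\sum_{u<2\ell}h(y_u)+e^{-\sqrt J}h(x/4)\Big].$$
If $\theta_\ell=1$, apply (4.1) to each of the $2\ell$ smoothed values and use the Cauchy–Schwarz inequality. If $\theta_\ell<1$, the smoothed values involve disjoint sets of points, because their $j$th coordinates differ. Applying (4.1) to the whole sum then gains a factor $1/\ell$ in place of the missing $\rho(x_j)$. In both cases, the claim follows from Lemma 4.1, applied in each smoothed coordinate, and the inequality
$$\prod_l\big(p_l^{y_l}+e^{-\sqrt J}p_l^{x_l/4}\big)\le p^y+2^ke^{-\sqrt J}p^{x/4}\qquad(y\ge x/2).$$

The bias of $\hat B_\ell$ is at most $Ce^{-J}$ by Lemma 4.1, and $\theta_\ell\ge1/n$. Lemma 4.2 now gives
$$E(\hat B_\ell-B_\ell)^2\le C\theta_\ell(\Gamma+\kappa B_\ell^-),\qquad \Gamma=\kappa\big[H(x)+e^{-\sqrt J}h(x/4)\big]+ne^{-2J}.$$

Let $0<b\le H(x)$. The event $|\hat B_\ell^+-B_\ell^+|\ge b$ implies $|\hat B_\ell-B_\ell|\ge b+B_\ell^-$. Since $B_\ell^-/(b+B_\ell^-)^2\le H(x)/b^2$, its probability is at most $C\theta_\ell\Gamma/b^2$.

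Apply this with $b\theta_\ell^{1/3}/\Theta$ in place of $b$, where
$$\Theta=\sum_\ell\theta_\ell^{1/3}\le C[1-\log\rho(|x|)].$$
Summing over $\ell$, and using $\Theta^3\le Cn$ for the last term of $\Gamma$, we obtain
$$P\{|\hat T_{ij}-T_{ij}|\ge b\}\le C\Theta^3\Gamma/b^2\le C(\sigma_1^2+\sigma_2^2)/b^2. \tag{4.2}$$

Now let $i=i(x)$. If $j$ is selected, then $\hat T_{ij}\le\max_{l\ne i}\hat T_{li}$. By Lemma 4.2, $T_{ij}\ge V_{ij}/4$ and every $T_{li}$ is zero. So one of these $k$ estimates has error at least $V_{ij}/8$. Apply (4.2) with $b=V_{ij}/8$. ∎

The next lemma will show that near ties for first place are rare when the counts are large.

**Lemma 4.4.** *Suppose that $i=i(x)$, $j\ne i$, $1\le\Lambda\le|x|+1$ and $D_{ij}(x)\le H(x)/\Lambda$. Then*
$$h(x)\le C\int[1+\Lambda(q_i+q_j)]^{-2r-1}p^{x/2}q^r\,dG(p).$$

**Proof.** Let $x_l$ be a largest coordinate of $x$. Put $\alpha=1+\Lambda q_l$, $\beta=1+\Lambda(q_i+q_j)$ and $b=2r+1$. Write $E_x$ for posterior expectation.

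The hypotheses give $E_xq_i\le E_xq_l$ and $E_xq_j\le E_xq_l+1/\Lambda$. Hence $E_x\beta\le2E_x\alpha$. By Hölder's inequality,
$$E_x[\alpha^{b+1}\beta^{-b}]\ge(E_x\alpha)^{b+1}(E_x\beta)^{-b}\ge2^{-b}.$$
Thus $h(x)\le2^b\int\alpha^{b+1}\beta^{-b}p^xq^r\,dG$. Finally, $\Lambda\le kx_l+1$ gives
$$\alpha^{b+1}p_l^{x_l/2}\le(2+kx_lq_l)^{b+1}e^{-x_lq_l/2}\le C.\qquad∎$$

For the lower bound we perturb individual moments of a prior. For the related use of orthogonal polynomials in discrete mixtures, see Roueff and Rydén (2005).

**Lemma 4.5.** *There is an absolute constant $A_0>1$ with the following property. For integers $M\ge1$ and $0\le y\le M$, there is a function $\psi_y$, supported in $[0,1/2]$, such that $|\psi_y|\le A_0^M$ and the moments $\mu_y(t)=\int p^t\psi_y(p)\,dp$ satisfy*
$$\mu_y(t)=1_{\{t=y\}}\quad(t=0,\dots,2M),\qquad |\mu_y(t)|\le2^{-t}\quad(t>2M).$$

**Proof.** The shifted Legendre polynomials $L_s(v)=\sum_tc_{st}v^t$ are orthogonal on $[0,1]$. They satisfy $\int_0^1L_s^2=1/(2s+1)$, $|L_s|\le1$ on $[0,1]$, and $|c_{st}|=\binom st\binom{s+t}t\le8^s$.

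Put $g_y=\sum_{s=0}^{2M}(2s+1)c_{sy}L_s$. Integration against $g_y$ extracts the coefficient of $v^y$ from any polynomial of degree at most $2M$. Also $|g_y|\le(2M+1)^264^M\le24^{2M}$.

With $\gamma=48^{-2}$, set $\psi_y(p)=\gamma^{-y-1}g_y(p/\gamma)$ on $(0,\gamma)$, and $\psi_y=0$ elsewhere. Then $\mu_y(t)=\gamma^{t-y}\int_0^1v^tg_y(v)\,dv$. This has the required values for $t\le2M$. For $t>2M$, its modulus is at most $\gamma^{t/2}24^t=2^{-t}$. Take $A_0=24^2\gamma^{-2}$. ∎

### Proof of Theorem 4.1

**Step 1. Reduction of the regret of $d_n^{(1)}$.** Let $G\in\mathcal G$. When $|X|>n$, the selected index $l$ has $X_l>n/k$, and the loss is at most $q_l$. Since $E[X_l\mid p]\le r/q_l$, Markov's inequality bounds the contribution of this event by $k^2r/n$.

For the remaining points we use
$$\sum_{|x|\le n}a(x)\le Cn^{kr},\qquad \sum_{|x|\le n}\nu(x)\le CJ^{2k+3}. \tag{4.3}$$
The second bound follows from $\sum_{t\le n}\rho(t)\le CJ^2$.

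Fix $i\ne j$, write $D=D_{ij}$ and $V=V_{ij}$, and let
$$\mathcal S=\{x:|x|\le n,\ i(x)=i,\ D(x)>0\}.$$
By Lemma 4.3 and $D\le V$, the contribution of this pair to (2.3) is at most
$$C\sum_{\mathcal S}aD\min\{1,\sigma_1^2/V^2\}+C\sum_{\mathcal S}a\sigma_2.$$
By (2.2), $\sum_xa(x)h(x/4)\le4^{kr}$. The Cauchy–Schwarz inequality and (4.3) then give
$$\sum_{\mathcal S}a\sigma_2\le C\big(e^{-\sqrt J}J^{2k+3}/n\big)^{1/2}+C/n\le Cn^{-1/2}.$$
It remains to bound the sum over $\mathcal S$ of
$$I(x)=D(x)\min\Big\{a(x),\frac{\nu(x)H(x)}{nV(x)^2}\Big\}.$$

**Step 2. Summation along lines.** Divide $\mathcal X$ into lines on which $s=x_i+x_j$ and $z=(x_l)_{l\ne i,j}$ are fixed. For $k=2$, $z$ is empty. Put $S=s+|z|+1=|x|+1$.

As $x_i$ increases along a line, $V$ is the cumulative sum of $D^+$, and $V\le1$. Hence, for every nonincreasing $g\ge0$,
$$\sum_{x\text{ on the line},\ D(x)>0}D(x)g(V(x))\le\int_0^1g(v)\,dv. \tag{4.4}$$

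Since $\max(x_i,x_j)\ge s/2$, we have $\nu(x)\le2\bar\nu(s,z)$, where
$$\bar\nu(s,z)=[1-\log\rho(S-1)]^3\rho(s)\prod_{l\ne i,j}\rho(z_l).$$
We need the two estimates
$$\sum_{S\le n+1}\bar\nu(s,z)\le CJ^{2k+1},\qquad \sum_{s,z}\frac{\bar\nu(s,z)}S\le CW(J). \tag{4.5}$$
The first is proved like (4.3). For the second, at most $S^{k-2}$ lines have a given value of $S$, so those with $S\le J$ contribute at most $W(J)$. For $u\ge0$ we have $\sum_{t<2^{u+1}J}\rho(t)\le(u+2)J$. So the lines with $2^uJ<S\le2^{u+1}J$ contribute at most $(u+2)^{k+2}2^{-u}J^{k-2}$. The sum over $u$ is at most $CJ^{k-2}\le CW(J)$.

Write $\xi=q_i+q_j$ and $g_z(p)=\prod_{l\ne i,j}p_l^{z_l/2}q_l^r$. By (2.2),
$$\sum_za(z)g_z(p)\le2^{kr}. \tag{4.6}$$
Let $\Lambda=\min\{S,n^{1/4}\}$. We split $\mathcal S$ into three parts.

*(i) Points with $D>H/\Lambda$.* Here $I\le\nu H/(nD)\le\nu n^{-3/4}$. By (4.3), they contribute at most $CJ^{2k+3}n^{-3/4}\le Cn^{-1/2}$.

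*(ii) Points with $D\le H/\Lambda$ and $S\le n^{1/4}$.* We have $a(x)\le\bar a:=S^{2r-2}a(z)$. Lemma 4.4 gives $H(x)\le C\bar h$, where
$$\bar h=\int\xi^{2r}(1+S\xi)^{-2r-1}g_z\,dG.$$
By (4.4), one line contributes at most
$$\int_0^\infty\min\Big\{\bar a,\frac{C\bar\nu\bar h}{nv^2}\Big\}dv\le C(\bar a\bar h\bar\nu/n)^{1/2}.$$
For every $\xi>0$,
$$\sum_{S\ge1}S^{2r-1}\xi^{2r}(1+S\xi)^{-2r-1}\le\sum_{S\ge1}\xi(1+S\xi)^{-2}\le1.$$
With (4.6), this gives $\sum_{s,z}S\bar a\bar h\le C$. By the Cauchy–Schwarz inequality and (4.5), the total contribution is at most
$$Cn^{-1/2}\Big(\sum_{s,z}S\bar a\bar h\Big)^{1/2}\Big(\sum_{s,z}\bar\nu/S\Big)^{1/2}\le C(W(J)/n)^{1/2}.$$

*(iii) Points with $D\le H/\Lambda$ and $S>n^{1/4}$.* Those with $V<e^{-J}$ contribute at most $Cn^{kr}e^{-J}\le Cn^{-2}$. For the others we use
$$I\le\frac DV\Big(\frac{aH\nu}n\Big)^{1/2}.$$
By (4.4) with $g(v)=\min(e^J,1/v)$, their ratios $D/V$ sum to at most $1+J$ on each line.

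By (2.2), $a(t)p_i^{t/2}q_i^r\le Cq_ie^{-tq_i/4}$. Lemma 4.4 therefore gives $a(x)H(x)\le CF(s,z)$, where
$$F(s,z)=\int\frac{q_iq_j\,e^{-s\min(q_i,q_j)/4}}{1+n^{1/4}\xi}\,a(z)g_z\,dG.$$
The numerator sums over $s$ to at most $5\xi$. Hence $\sum F\le Cn^{-1/4}$ by (4.6). By (4.5), the contribution is at most
$$CJn^{-1/2}\Big(\sum F\Big)^{1/2}\Big(\sum_{S\le n+1}\bar\nu\Big)^{1/2}\le CJ^{k+2}n^{-5/8}\le Cn^{-1/2}.$$

Adding the three parts and summing over $(i,j)$, we conclude that
$$\sup_{G\in\mathcal G}R(G,d_n^{(1)})\le C(W(J)/n)^{1/2}. \tag{4.7}$$

**Step 3. The rules $d_n^{(2)}$ and $\tilde d_n$.** Let $G\in\mathcal G_0$. Let $\zeta_l$ be the supremum distance between the true and empirical distribution functions of coordinate $l$. The Dvoretzky–Kiefer–Wolfowitz inequality $P(\zeta_l>t)\le2e^{-2nt^2}$ (Massart, 1990) gives $E\zeta_l\le Cn^{-1/2}$.

For monotone $d$, each of the $k$ terms of $Z_d$ lies in $[0,1]$ and is monotone in each coordinate, in a fixed direction. Replace the true marginals by the empirical ones, one at a time. Summation by parts and (3.1) give
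$$|U_n(d)-U(d)|\le k\sum_l\zeta_l$$
for all monotone $d$ simultaneously. Since $d_G$ is monotone,
$$R(G,d_n^{(2)})\le2k\sum_lE\zeta_l\le Cn^{-1/2}. \tag{4.8}$$

Now let $G$ be arbitrary, and condition on the first half of the past data. By (3.1), the second half estimates the difference between the two values of $U$ without bias, with standard deviation at most $k\lfloor n/2\rfloor^{-1/2}$. A wrong choice costs no more than the absolute error of this estimate. Thus
$$R(G,\tilde d_n)\le\min_{b=1,2}R\big(G,d^{(b)}_{\lceil n/2\rceil}\big)+Cn^{-1/2}.$$
With (4.7) and (4.8), this proves all the upper bounds.

**Step 4. The lower bound in (b).** We use the standard relations
$$1+\chi^2(P^n,Q^n)=(1+\chi^2(P,Q))^n,\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2}, \tag{4.9}$$
where TV is total variation distance. For negative binomial laws with scalar parameters $p'$ and $p$ such that $p'^2<p$, direct summation gives
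$$1+\chi^2=\Big[1+\frac{(p-p')^2}{(1-p)(p-p'^2)}\Big]^r.$$

Take the priors concentrated at $(\frac12,\dots,\frac12)+\delta e_1$ and $(\frac12,\dots,\frac12)+\delta e_2$, where $\delta$ is a small constant times $n^{-1/2}$. Both belong to $\mathcal G_0$. The two laws of the $n+1$ observed vectors are within total variation $1/2$. Under one of them, any given rule misses the best population with probability at least $1/4$. Its regret is then at least $\delta/4$.

**Step 5. The lower bound in (a).** We use the hypercube method of Assouad (1983), which Polyanskiy and Wu (2021) applied to empirical Bayes estimation. In view of (b), it suffices to consider large $n$. Put
$$M=\Big\lfloor\frac{\log n}{4k\log A_0}\Big\rfloor,\qquad W=W(M-1).$$
Let $G_*$ consist of the uniform distribution on $(0,1)^k$ with weight $1/2$, together with atoms of mass $m^{k-3}/(2W)$ at $\frac m{m+1}(1,\dots,1)$ for $1\le m<M$. Write $h_*$ and $f_*$ for the corresponding functions. Define
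$$\mathcal T_m=\{x\in\mathcal X:x_1=x_2=m,\ m/2\le x_l\le m\text{ for }l\ge3\},\qquad \mathcal T=\bigcup_{1\le m<M}\mathcal T_m.$$
Each $\mathcal T_m$ has at least $(m/2)^{k-2}$ points.

For $x\in\mathcal T_m$ and $l\ge3$ we claim that
$$h_*(x+e_1)=h_*(x+e_2)\ge h_*(x+e_l),\qquad f_*(x+e_1)=f_*(x+e_2)\ge\frac c{Wm^2}. \tag{4.10}$$
For the first relation, the atoms contribute equally to all the terms. Under the uniform prior, the posterior mean $(x_l+1)/(x_l+r+2)$ increases with $x_l$. For the second, (2.2) shows that $f(x+e_1\mid p)\ge cm^{-k}$ at each atom with index in $[m/2,m]$. These atoms have total mass at least $cm^{k-2}/W$.

For $x\in\mathcal T_m$ and a small constant $\eta\in(0,1)$, put
$$\Psi_x(p)=\frac{\psi_{m+1}(p_1)\psi_m(p_2)-\psi_m(p_1)\psi_{m+1}(p_2)}{q^r}\prod_{l\ge3}\psi_{x_l}(p_l),\qquad \delta_x=\frac\eta{a(x)\,m\sqrt{nW}}.$$
For $\tau\in\{-1,1\}^{\mathcal T}$, let
$$dG_\tau=dG_*+\sum_{x\in\mathcal T}\tau_x\delta_x\Psi_x(p)\,dp.$$
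Each $\Psi_x$ is antisymmetric in $(p_1,p_2)$, so its integral is zero. Since $A_0^{kM}\le n^{1/4}$, for large $n$ we have
$$\sum_x\delta_x|\Psi_x|\le CM^kn^{-1/4}\le1/4.$$
Hence $G_\tau$ is a probability measure, and $G_\tau\ge G_*/2$.

By Lemma 4.5, for $y\in\{0,\dots,2M\}^k$,
$$h_\tau(y)=h_*(y)+\sum_{x\in\mathcal T}\tau_x\delta_x\big(1_{\{y=x+e_1\}}-1_{\{y=x+e_2\}}\big).$$
The points $x+e_1$ and $x+e_2$, for $x\in\mathcal T$, are all distinct, and none has equal first two coordinates. By (4.10), the Bayes choice at $x\in\mathcal T$ is therefore population 1 if $\tau_x=1$, and population 2 if $\tau_x=-1$. Any other choice costs at least $a(x)\delta_x$ in (2.3).

Suppose that $\tau$ and $\tau'$ differ only at $x\in\mathcal T_m$. Inside $\{0,\dots,2M\}^k$, the functions $h_\tau$ and $h_{\tau'}$ differ only at $x+e_1$ and $x+e_2$, by $2\delta_x$ at each.

At a point $y$ with largest coordinate $t>2M$, they differ by at most $4\delta_x2^{-t}$. The uniform part of the prior gives
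$$f_\tau(y)\ge\frac14\prod_l\frac r{(y_l+r)(y_l+r+1)},$$
so $a(y)^2/f_\tau(y)\le C(t+1)^{2kr}$. There are at most $(t+1)^k$ such points. Using (4.10), we obtain
$$\chi^2(f_{\tau'},f_\tau)\le C\delta_x^2\Big[a(x)^2Wm^2+\sum_{t>2M}(t+1)^{2kr+k}4^{-t}\Big]\le\frac{C\eta^2}n.$$

By (4.9), we can choose $\eta$ so that the two laws of the past data are within total variation $1/2$. For any rule, the probabilities of a wrong choice at the fixed point $x$ under $\tau$ and $\tau'$ then sum to at least $1/2$. Averaging (2.3) over $\tau$ gives
$$\max_\tau R(G_\tau,d_n)\ge\frac14\sum_{x\in\mathcal T}a(x)\delta_x\ge\frac c{\sqrt{nW}}\sum_{m=1}^{M-1}m^{k-3}=c\sqrt{W/n}.$$
Since $M$ is of order $\log n$, this is at least $c\,\varepsilon_n$. The theorem is proved. ∎
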